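# Regular medial axes do not branch below K = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset\mathbb R^d$ be a compact set with balls rolling freely inside and outside. Its medial axis is $K$-regular when the radius of the maximal balls is a $K$-Lipschitz function of their centre. This hypothesis, with any $K<1$, was introduced to make the axis stably estimable. We ask what the value of $K$ says about the shape of the axis, and find a threshold at $K=1/2$ in every dimension. If $K<1/2$, the contact set of each maximal ball is contractible (we call its centre an end) or a homotopy sphere. The axis is then a Lipschitz manifold exactly outside the closure of its ends. If moreover $S$ is connected with real-analytic boundary, it is a tube of variable radius around a closed $C^1$ manifold. At $K=1/2$ branching occurs in every dimension $d\ge2$. We classify the new contact sets whose components are closed manifolds: they are a point together with a round sphere, or one of the four Veronese planes.

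**Keywords:** Medial axis, Geometric inference, Positive reach, Sphere theorem.

## 1 Introduction

The inner medial axis $\mathcal M$ of a compact set $S\subset\mathbb R^d$ is the set of centres of the maximal open balls contained in $S$. It has served as a shape descriptor since Blum [4]. Because it is unstable, one usually estimates only a filtered part of it, such as the $\lambda$-medial axis [7]. Aaron [1] showed that the whole axis can be estimated when balls roll inside and outside $S$ and the radius $r$ of the maximal balls satisfies, for some $K<1$,

$$|r(x)-r(y)|\le K|x-y|\qquad\text{for all }x,y\in\mathcal M. \tag{1}$$

In [1] the value of $K$ only enters the constants. The statistical application proposed there, recovering a manifold from a sample of a tube around it, is the case $K=0$. This suggests a question: *how large can $K$ be before the medial axis is allowed to branch, and is the axis a manifold until then?*

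In the plane the answer is easy to guess. If three branches leave a point, two consecutive contact directions make an angle of at most $2\pi/3$. Along the branch between them, the radius decreases at rate at least $\cos(\pi/3)=1/2$. In higher dimension this count is not enough, because a ball can touch $\partial S$ along a connected set with complicated topology. We prove that the threshold is nevertheless $1/2$ in all dimensions.

To our knowledge, previous structure results of this kind concern a constant radius, where $\mathcal M$ has positive reach in the sense of Federer [11]. Crasta and Fragalà [9] describe such shapes in the plane and in the smooth convex case. Lytchak [14, 15] and Rataj and Zajíček [17] describe the manifold points of sets of positive reach. Our main theorem extends the manifold criterion from $K=0$ to the optimal range $K<1/2$. Positive reach of the axis is no longer available there, since the axis can have corners as soon as $K>0$.

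The proof borrows three ideas.

- The medial axis near a point is governed by the medial axis of the contact set at that point (see Białożyt [3]). We use this to bound the reach of contact sets.
- Petrunin [16] proved that a smooth closed submanifold of the unit ball with normal curvatures below $2/\sqrt3$ is a sphere, and that the Veronese planes are the borderline cases (see also [8]). His proof uses the absence of large triangles in the ball. Our contact sets need not be manifolds, so we prove a version for arbitrary compact sets, with reach in place of curvature.
- For that version we use cup products of zero-divisors, as in the work of Grant, Lupton and Oprea [12] on topological complexity.

Section 2 states and proves the main theorem. Section 3 applies it to shapes without ends and to analytic shapes, and treats the critical value $K=1/2$. Section 4 gives examples showing that the constant and the regularity are optimal.

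## 2 Shape hypotheses and main result

Throughout, $d\ge2$ and $B(x,s)$ is an open ball. We put $\delta(x)=d(x,\partial S)$, so that $r=\delta$ on $\mathcal M$. A closed manifold is compact and has no boundary.

**Definition 1.** *A nonempty compact set $S$ is $K$-regular, where $0\le K<1$, if (1) holds and there is $r_0>0$ such that each point of $\partial S$ lies on the boundary of two open balls of radius $r_0$, one in $S$ and one in $S^c$.*

**Definition 2.** *The contact set of $x\in\mathring S$ and its support function are*
$$\Gamma(x)=\{u\in\mathbb S^{d-1}:x+\delta(x)u\in\partial S\},\qquad h_x(v)=\max_{u\in\Gamma(x)}\langle u,v\rangle .$$
*A point $x\in\mathcal M$ is an end if some $p\in\Gamma(x)$ makes an angle less than $2\pi/3$ with every element of $\Gamma(x)$, that is, $h_x(-p)<1/2$. The set of ends is $\mathcal E$.*

For example, the ends of a tube around a segment are the two endpoints. We say that $\mathcal M$ is a *Lipschitz $k$-manifold near $x$* if it coincides near $x$ with the graph of a Lipschitz map from a $k$-dimensional subspace to its orthogonal complement.

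**Theorem 1.** *Let $S$ be $K$-regular with $K<1/2$, and let $x\in\mathcal M$.*

1. *If $x\in\mathcal E$, then $\Gamma(x)$ is contractible. Otherwise $\Gamma(x)$ is homotopy equivalent to a sphere $\mathbb S^{m(x)}$. Accordingly, the local homology $H_*(\mathcal M,\mathcal M\setminus\{x\};\mathbb F_2)$ is zero or is that of $\mathbb R^{d-1-m(x)}$.*
2. *$\mathcal M$ is a Lipschitz manifold near $x$ if and only if $x\notin\overline{\mathcal E}$. Its dimension is then $d-1-m(x)$.*
3. *$\mathcal M\setminus\overline{\mathcal E}$ is dense in $\mathcal M$.*

The rest of the section is the proof.

### 2.1 Contact sets have large reach

Here $K<1$ is arbitrary, and we put $\tau=\sqrt{1-K^2}$.

Fix $z\in\partial S$. The open balls in $S$ having $z$ on their boundary are all tangent to the outer ball at $z$, so they are nested. The largest one is maximal and has radius at least $r_0$. Call its centre $\pi(z)$. Every maximal ball arises in this way, and $\pi^{-1}(x)=x+r(x)\Gamma(x)$.

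For $w\in\mathring S$ there is thus $y\in\mathcal M$ with $r(y)=\delta(w)+|w-y|$. Together with (1), this gives
$$\delta(w)\le r(x)+K|w-x|\qquad(w\in\mathring S,\ x\in\mathcal M). \tag{2}$$
Inequality (2) passes to limits in $x$, and it forces the ball at $x$ to be maximal. Hence $\mathcal M$ is compact, and $\pi$ is continuous because its graph is closed. Each point of $\mathring S\setminus\mathcal M$ lies on exactly one open segment $(\pi(z),z)$. So **$S$ is the mapping cylinder of $\pi:\partial S\to\mathcal M$**, and $\mathcal M$ is a deformation retract of $S$ and of $\mathring S$.

We use two standard facts: $\Gamma$ is upper semicontinuous, and
$$\delta(x+v)=\delta(x)-h_x(v)+o(|v|). \tag{3}$$
By (2) and (3), $\Gamma(x)$ has at least two points when $x\in\mathcal M$.

Next, let $y'=y+\ell v$ with $y,y'\in\mathcal M$, $\ell>0$ and $|v|=1$. Expanding $|y+r(y)u-y'|^2\ge r(y')^2$ for $u\in\Gamma(y)$ gives
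$$h_y(v)\le\frac{r(y)-r(y')}{\ell}+\frac{\ell}{2r_0}.$$
Therefore
$$h_y(v)\le K+\frac{\ell}{2r_0},\qquad h_y(v)+h_{y'}(-v)\le\frac{\ell}{r_0}. \tag{4}$$

Recall that a compact set $A$ has *reach at least $\tau$* if every point at distance less than $\tau$ from $A$ has a unique nearest point $\Pi_A$ in $A$.

**Lemma 1.** *Let $x\in\mathcal M$. If $h_x(v)>K|v|$, the maximum defining $h_x(v)$ is attained only once. Consequently $\Gamma(x)$ has reach at least $\tau$.*

*Proof.* Choose $a>0$ such that $h_x(v')>K|v'|$ whenever $|v'-v|\le a$. By (3) and (1), for small $t>0$ none of the points $x+tv'$ belongs to $\mathcal M$.

Take $u_t\in\Gamma(x+tv)$. The ray from $x+tv$ in direction $-u_t$ has not reached $\mathcal M$ after length $at$. So
$$\delta(x+t(v-au_t))=\delta(x+tv)+at.$$
Let $u$ be a limit point of $u_t$ as $t\to0$. By (3), $h_x(v-au)=h_x(v)-a$. Any maximiser $u'$ for $v$ satisfies $\langle u',v-au\rangle\le h_x(v)-a$. Hence $\langle u',u\rangle\ge1$ and $u'=u$.

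The points of $\Gamma(x)$ nearest to $v$ are the maximisers for $v$. If there are two of them, then
$$d(v,\Gamma(x))^2=1+|v|^2-2h_x(v)\ge1+|v|^2-2K|v|\ge1-K^2.\qquad\square$$

### 2.2 A sphere theorem for singular sets

Let $A$ be compact with reach at least $\tau$. The map $\Pi_A$ is continuous, so $A$ is a Euclidean neighbourhood retract. By [11, Theorem 4.18], the reach bound is equivalent to
$$d(q-p,\operatorname{Tan}(A,p))\le\frac{|q-p|^2}{2\tau}\qquad(p,q\in A). \tag{5}$$
In particular it is inherited by the components of $A$.

If $p,q\in A$ and $|p-q|<2\tau$, the path $t\mapsto\Pi_A((1-t)q+tp)$ joins $q$ to $p$ and depends continuously on $(p,q)$. It stays within distance $|p-q|$ of $p$, because $|\Pi_A(z)-p|\le|q-z|+|z-p|$. Therefore:

- **(P1)** $A\cap B(p,2\tau)$ is contractible for every $p\in A$.
- **(P2)** Two maps into $A$ that are everywhere less than $2\tau$ apart are homotopic. In particular, distinct components of $A$ are at least $2\tau$ apart.

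**Proposition 1.** *Let $A\ne\emptyset$ be compact with reach at least $\tau$. If $A$ has no three points with all mutual distances at least $2\tau$, then $A$ is contractible or homotopy equivalent to a sphere.*

*Proof.* Take $p\in A$. If $A\subset B(p,2\tau)$, apply (P1). Otherwise choose $q\in A$ with $|p-q|\ge2\tau$. Then $A$ is the union of the contractible open subsets $A\cap B(p,2\tau)$ and $A\cap B(q,2\tau)$. Let $L$ be their intersection. If $L=\emptyset$, then $A\simeq\mathbb S^0$. Assume from now on that $L\neq\emptyset$, so that $A$ is connected.

*Homology.* By hypothesis, $A^3$ is covered by the three open sets $U_{ij}=\{|p_i-p_j|<2\tau\}$. Fix a field. For a cohomology class $a$ of $A$, let $a_i$ be its pull-back by the $i$-th projection. By (P2), $a_i-a_j$ vanishes on $U_{ij}$. A product of classes that vanish on the respective members of an open cover is zero, so
$$(a_1-a_2)(a_1-a_3)(b_2-b_3)=0$$
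for all homogeneous classes $a,b$ of positive degree.

The Künneth component of this product with positive degree in all three factors is
$$\pm\,a\otimes b\otimes a\ \pm\ a\otimes a\otimes b.$$
It is nonzero if $a$ and $b$ are linearly independent. So the reduced cohomology of $A$ has dimension at most one over every field. The integral homology is finitely generated, hence it is that of a point or of a sphere.

*Homotopy type.* The set $A$ is homotopy equivalent to the suspension $\Sigma L$. If $L$ is connected, then $A$ is simply connected and the theorems of Hurewicz and Whitehead conclude. If not, the homology of $A$ forces $L$ to have two acyclic components $L_1,L_2$. Then $A\simeq\mathbb S^1\vee\Sigma L_1\vee\Sigma L_2\simeq\mathbb S^1$. $\square$

*Proof of Theorem 1, part 1.* Three unit vectors satisfy
$$|p-q|^2+|q-s|^2+|s-p|^2=9-|p+q+s|^2. \tag{6}$$
Since $K<1/2$ means $2\tau>\sqrt3$, Proposition 1 applies to $\Gamma(x)$.

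If $x$ is an end, then $\Gamma(x)\subset B(p,\sqrt3)$ for some $p\in\Gamma(x)$, and (P1) shows that $\Gamma(x)$ is contractible. Otherwise $h_x(-p)\ge1/2>K$ for all $p\in\Gamma(x)$. By Lemma 1, sending $p$ to the maximiser for $-p$ defines a continuous self-map of $\Gamma(x)$. This map has no fixed point, so $\Gamma(x)$ is not contractible by the Lefschetz theorem.

Finally, let $C\subset\mathring S$ be the union of the segments $[x,z)$ with $z\in\pi^{-1}(x)$. The mapping cylinder structure and Alexander duality give
$$H_i(\mathcal M,\mathcal M\setminus\{x\})\cong H_i(\mathring S,\mathring S\setminus C)\cong\check H_c^{d-i}(C)\cong\tilde H^{d-1-i}(\Gamma(x)).\qquad\square$$

### 2.3 Cycles in the medial axis

For the rest of Section 2, $K<1/2$ and coefficients are in $\mathbb F_2$. If $V\subset\mathbb R^d$ is open and $Y\cap V$ is closed in $V$, write $H^q_Y(V)=H^q(V,V\setminus Y)$. By Alexander duality this is the dual space of $\check H_c^{d-q}(Y\cap V)$. Its elements may be thought of as $(d-q)$-cycles carried by $Y$. We use the following standard facts [6, 13].

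- **(C1)** If $H_Y^q(V)\ne0$, then $Y\cap V$ has topological dimension, and hence Hausdorff dimension, at least $d-q$.
- **(C2)** If $Y\cap V$ is a closed subset of a connected $(d-q)$-manifold $G$, then $H^q_Y(V)\ne0$ exactly when $Y\cap V=G$.
- **(C3)** Let $\mathcal H^q$ be the sheaf associated with $V\mapsto H^q_{\mathcal M}(V)$. If $\mathcal H^i=0$ on $V$ for all $i<q$, then $H^q_{\mathcal M}(V)$ is the space of sections of $\mathcal H^q$ over $V$. This follows from the local-to-global spectral sequence.

The stalk at $y\in\mathcal M$ is
$$\mathcal H^q_y\cong\tilde H^{q-1}(\Gamma(y)). \tag{7}$$
To see this, let $\mathcal U$ be a neighbourhood of $y$ in $\mathcal M$ and let $0<s<1$. The sets
$$N=\{(1-t)\pi(z)+tz:\ \pi(z)\in\mathcal U,\ 0\le t<s\}$$
form a neighbourhood basis of $y$, and $N\setminus\mathcal M\simeq\pi^{-1}(\mathcal U)$. The sets $\pi^{-1}(\mathcal U)$ form a neighbourhood basis in $\partial S$ of the neighbourhood retract $\pi^{-1}(y)$. Passing to the limit gives (7).

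Explicitly, suppose that $V\subset\mathring S$ is a ball, so that $H^q_{\mathcal M}(V)=\tilde H^{q-1}(V\setminus\mathcal M)$. The germ of a class at $y\in\mathcal M\cap V$ is then its restriction to $y+t\Gamma(y)$, for any $t>0$ such that this set lies in $V$.

By (7) and duality, if $\mathcal M$ is a $k$-manifold near $y$, then $y$ is not an end and $m(y)=d-1-k$.

A *round $j$-sphere* in $\mathbb S^{d-1}$ is a set
$$\Sigma=\{c+\sqrt{1-|c|^2}\,w:\ w\in W,\ |w|=1\},\qquad \dim W=j+1,\quad c\in W^\perp,\quad |c|<1. \tag{8}$$
Its reach equals its radius. So if a contact set is a round sphere, then $|c|\le K$.

**Lemma 2.** *Let $Y\subset\mathcal M\setminus\mathcal E$ be closed in an open set $V$, with $H_Y^{j+1}(V)\ne0$ and $m\ge j$ on $Y$. Then some point of $Y$ has a round $j$-sphere as its contact set.*

*Proof.* The function $|x|^2-\delta(x)^2$ is convex, and its subdifferential at $x\in\mathring S$ is a homothetic copy of the convex hull of $\Gamma(x)$. The set where the subdifferential of a convex function has dimension at least $i$ has Hausdorff dimension at most $d-i$ [2].

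By (C1), $Y$ has Hausdorff dimension at least $d-j-1$. So for some $y\in Y$ the affine hull of $\Gamma(y)$ has dimension at most $j+1$. Then $\Gamma(y)$ lies in a round $j$-sphere. It has reduced homology in a degree at least $j$, so it is the whole sphere. $\square$

The next lemma turns a cycle into a graph and shows that nothing else of $\mathcal M$ lies nearby.

**Lemma 3.** *Let $x\in\mathcal M$, and suppose that $\Gamma(x)$ contains a round $j$-sphere $\Sigma$ as in (8), with $|c|\le K$. Let $Y\subset\mathcal M$ be closed in a neighbourhood of $x$. Assume that*

*(a) $H_Y^{j+1}(V)\neq0$ for every small open neighbourhood $V$ of $x$;*

*(b) $h_y(-p)\ge1/2$ for all $p\in\Sigma$ and all $y\in Y$ near $x$.*

*Then, near $x$, $\mathcal M$ equals $Y$ and is the graph of a Lipschitz map $W^\perp\to W$.*

*Proof.* Take $x=0$. By (a), $0\in Y$.

*$Y$ is a graph.* Let $w\in W$ be a unit vector and put $p=c-\sqrt{1-|c|^2}\,w\in\Sigma$. The angle between $-p$ and $w$ is $\arcsin|c|\le\arcsin K<\pi/6$. By (b), for $y\in Y$ near $0$,
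$$h_y(w)\ge\kappa:=\cos(\pi/3+\arcsin K)>0.$$
The same holds for $-w$. By the second inequality in (4), the unit secants of $Y$ near $0$ stay at distance more than $\kappa/2$ from the unit sphere of $W$.

So, near $0$, $Y$ is the graph of a Lipschitz map on a subset of $W^\perp$. Extend this map to a Lipschitz map $g:W^\perp\to W$. Apply (a) and (C2) to $V=D\times D'$, where $D\subset W^\perp$ and $D'\subset W$ are small balls about $0$ with $g(D)\subset D'$. It follows that $Y\cap V$ is the whole graph of $g|_D$.

*A cone estimate.* Put $c'=c/\sqrt{1-|c|^2}$ and fix a small $s_0>0$. We claim that $|g(s_0c')|<s_0$.

Suppose not, and let $w$ be the direction of $g(s_0c')$. The direction $v$ of the point $s_0c'+g(s_0c')\in\mathcal M$ then lies on the arc from $w$ to $c+\sqrt{1-|c|^2}\,w\in\Gamma(0)$. This arc has length less than $\pi/6$, so $h_0(v)\ge\sqrt3/2$. For small $s_0$ this contradicts the first inequality in (4).

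*$\mathcal M$ has no other point.* Let $y'=z'+w'\in\mathcal M$ be close to $0$, with $z'\in W^\perp$ and $w'\in W$. The continuous function
$$s\mapsto|g(z'+sc')-w'|-s$$
is nonnegative at $0$ and negative at $s_0$. So it vanishes at some $s\in[0,s_0)$. The point $y=z'+sc'+g(z'+sc')$ belongs to $Y$, and
$$y-y'=\frac{s}{\sqrt{1-|c|^2}}\,p\qquad\text{for some }p\in\Sigma .$$
If $s>0$, the direction from $y$ to $y'$ is $-p$. Then (b) and (4) give $1/2\le K+|y-y'|/(2r_0)$, which is false for small $s_0$. Hence $s=0$ and $y'\in Y$. $\square$

**Proposition 2.** *Let $x\in\mathcal M\setminus\mathcal E$ and $m=m(x)$. Assume that $m(y)\ge m$ for all $y\in\mathcal M\setminus\mathcal E$ near $x$. Then $\Gamma(x)$ contains a round $m$-sphere, and $\mathcal M$ is a Lipschitz $(d-1-m)$-manifold near $x$. Moreover, a section of $\mathcal H^{m+1}$ that is nonzero at $x$ is nonzero at all nearby points of $\mathcal M$.*

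*Proof.* By (7), on a small ball $V\subset\mathring S$ about $x$ we have $\mathcal H^i=0$ for $i\le m$. Shrinking $V$, take $\xi\in H_{\mathcal M}^{m+1}(V)$ with nonzero germ at $x$. Let $Y$ be its support. It is closed in $V$, and $\Gamma(y)\simeq\mathbb S^m$ for $y\in Y$.

Let $V'\subset V$ be an open set meeting $Y$. By (C3), $\xi$ vanishes on $V'\setminus Y$. The exact sequence
$$H_Y^{m+1}(V')\to H^{m+1}_{\mathcal M}(V')\to H^{m+1}_{\mathcal M}(V'\setminus Y)$$
then shows that $H_Y^{m+1}(V')\ne0$. This is condition (a) of Lemma 3.

By Lemma 2, points whose contact set is a round $m$-sphere occur arbitrarily close to $x$. By upper semicontinuity, $\Gamma(x)$ contains a round $m$-sphere with $|c|\le K$.

It remains to check (b). Fix a small $t>0$, so that $x+t\Gamma(x)$ is a compact subset of $V\setminus\mathcal M$. Choose $0<\varepsilon<2\tau-\sqrt3$ so small that the open $\varepsilon$-neighbourhood $N$ of $\Gamma(x)$ satisfies
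$$y+tN\subset V\setminus\mathcal M\qquad\text{for all }y\text{ near }x.$$
For $y\in Y$ near $x$ we also have $\Gamma(y)\subset N$.

Suppose that $h_y(-p)<1/2$ for some $p\in\Gamma(x)$. Then $\Gamma(y)\subset B(p,\sqrt3)$. Nearest-point projection deforms $\Gamma(y)$, inside $N$, into $\Gamma(x)\cap B(p,2\tau)$, which is contractible by (P1). So $y+t\Gamma(y)$ is null-homotopic in $V\setminus\mathcal M$, and the germ of $\xi$ at $y$ is zero. This contradicts $y\in Y$.

Lemma 3 now shows that $\mathcal M=Y$ near $x$, which gives the remaining assertions. $\square$

### 2.4 End of the proof of Theorem 1

*Part 2.* We have seen that manifold points are not ends and have the stated dimension. They form an open subset of $\mathcal M$, so they avoid $\overline{\mathcal E}$.

Conversely, take a point of $\mathcal M\setminus\overline{\mathcal E}$. Being a retract of $\mathring S$, the set $\mathcal M$ is locally connected. So the point has an open neighbourhood $V$ such that $\mathcal M\cap V$ is connected and contains no end. Let $m$ be the minimum of $m(\cdot)$ on $\mathcal M\cap V$, and let $Z$ be the set where it is attained. By Proposition 2, $Z$ is open in $\mathcal M$ and is a Lipschitz manifold of dimension $d-1-m$.

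It suffices to show that the frontier $Y=(\overline Z\cap V)\setminus Z$ is empty. Suppose it is not. It is closed in $V$, and $m(\cdot)\ge m+1$ on it.

We first show that $H_Y^{m+2}(V')\ne0$ for every open $V'\subset V$ meeting $Y$. Consider the exact sequence
$$H^{m+1}_{\overline Z}(V')\to H^{m+1}_Z(V'\setminus Y)\to H_Y^{m+2}(V').$$
If the last group were zero, the mod 2 fundamental class of $Z\cap V'$ would extend to $V'$. Its image in $H^{m+1}_{\mathcal M}(V')$ would have a nonzero germ at every point of $Z\cap V'$. Supports are closed, so the same would hold on $Y\cap V'$. But $\mathcal H^{m+1}_y=\tilde H^m(\Gamma(y))=0$ for $y\in Y$, a contradiction.

By Lemma 2 there is therefore $x\in Y$ whose contact set is a round $(m+1)$-sphere $\Sigma$. Condition (a) of Lemma 3 holds at $x$ with $j=m+1$.

To check (b), fix $0<\varepsilon<\min(\tau,\frac12-2K^2)$. For $y\in Y$ near $x$, the set $\Gamma(y)$ lies in the open $\varepsilon$-neighbourhood of $\Sigma$. Put
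$$\Omega=\{p\in\Sigma:\ d(p,\Gamma(y))<\varepsilon\}.$$
The composition of the nearest-point maps $\Gamma(y)\to\Omega\to\Gamma(y)$ moves points by less than $2\tau$. By (P2) it is homotopic to the identity. Hence the open subset $\Omega$ of $\Sigma$ has nonzero homology in degree $m(y)\ge\dim\Sigma$, which forces $\Omega=\Sigma$.

For $p\in\Sigma$, the point $2c-p\in\Sigma$ is thus within $\varepsilon$ of $\Gamma(y)$. So
$$h_y(-p)\ge\langle2c-p,-p\rangle-\varepsilon=1-2|c|^2-\varepsilon\ge1/2 .$$
Lemma 3 gives $\mathcal M=Y$ near $x$. This is impossible, since $x$ is a limit of points of $Z$ and $Z\cap Y=\emptyset$.

*Part 3.* Let $V$ be an open set containing a point $x\in\mathcal M$. If all points of $\mathcal M\cap V$ were ends, all the sheaves $\mathcal H^q$ would vanish on $V$. By (C3), the outer terms of the exact sequence
$$H^{d-1}_{\mathcal M}(V\setminus\{x\})\to H^d_{\{x\}}(V)\to H^d_{\mathcal M}(V)$$
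would vanish, whereas the middle term is $\mathbb F_2$. So $\mathcal M\cap V$ contains points that are not ends. Proposition 2 applies at any of them where $m(\cdot)$ is minimal, and part 2 shows that this point is outside $\overline{\mathcal E}$. $\square$

## 3 Applications to different classes of shapes

### 3.1 Shapes without ends

**Corollary 1.** *Let $S$ be connected and $K$-regular with $K<1/2$, and let $k$ be the topological dimension of $\mathcal M$. The following are equivalent:*

*(a) $\mathcal M$ has no end;*

*(b) $\mathcal M$ is a closed Lipschitz manifold;*

*(c) $H_k(S;\mathbb F_2)\ne0$.*

*Proof.* Theorem 1 gives (a)$\Leftrightarrow$(b). Since $S\simeq\mathcal M$, (b) implies (c).

Assume (c). By duality $H_{\mathcal M}^{d-k}(\mathbb R^d)\neq0$, and by (C1) we have $\mathcal H^q=0$ for $q<d-k$. By (C3), $\mathcal H^{d-k}$ has a section with nonempty closed support. Proposition 2 applies at each point of this support. It shows that the support is open in $\mathcal M$ and is a Lipschitz manifold. As $\mathcal M$ is connected, (b) follows. $\square$

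For instance, if such a set $S$ has a cavity, then $H_{d-1}(S;\mathbb F_2)\neq0$. Its axis is then a closed connected hypersurface, so there is no second cavity.

### 3.2 Analytic boundaries

For analytic shapes the absence of ends is automatic. The noisy-manifold model of [1, Section 3.3], with a variable radius, then describes every connected shape with $K<1/2$.

**Lemma 4.** *If $S$ is $K$-regular for some $K<1$ and $\partial S$ is real-analytic, then each component of each contact set $\Gamma(x)$, $x\in\mathcal M$, is a closed manifold (possibly a point).*

*Proof.* A component $A$ is a compact real-analytic set, say of dimension $j$. By Borel and Haefliger [5], such a set has a mod 2 fundamental class, so $H_j(A;\mathbb F_2)\ne0$. It also has reach at least $\tau$.

Consider the closed $\tau/2$-neighbourhood of $A\times\{0\}$ in $\mathbb R^{d+1}$. Its maximal balls are the balls of radius $\tau/2$ centred on $A\times\{0\}$, and balls of that radius roll outside it. It is therefore $0$-regular with axis $A\times\{0\}$, and Corollary 1 applies. $\square$

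**Corollary 2.** *Let $S$ be connected and $K$-regular with $K<1/2$, and let $\partial S$ be real-analytic. Then $\mathcal M$ is a closed $C^1$ submanifold, of some dimension $k$. Each $\Gamma(x)$, $x\in\mathcal M$, is a round $(d-1-k)$-sphere whose affine hull is parallel to the normal space of $\mathcal M$ at $x$. In particular $S$ is homeomorphic to the normal disc bundle of $\mathcal M$, and if $S$ is contractible it is a Euclidean ball.*

*Proof.* By Lemma 4, and because $\Gamma(x)$ has at least two points, no contact set is contractible. So $\mathcal M$ is a closed Lipschitz $k$-manifold, and $m(\cdot)$ is constant, equal to $m=d-1-k$.

Each $\Gamma(x)$ is a closed manifold homotopy equivalent to $\mathbb S^m$, and by Proposition 2 it contains a round $m$-sphere. Hence it equals that sphere. Write $W(x)$ for the subspace in (8). An upper semicontinuous family of round $m$-spheres of radius at least $\tau$ is continuous.

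Let $v$ be a limit of unit secants of $\mathcal M$ whose two endpoints tend to $x$. By (4) and continuity, $h_x(v)+h_x(-v)\le0$, so $v\perp W(x)$. Thus the Lipschitz manifold $\mathcal M$ is $C^1$, with normal space $W(x)$.

The map $\pi$ is now isomorphic to the unit normal bundle of $\mathcal M$, and $S$ is its mapping cylinder. A contractible closed manifold is a point, which gives the last assertion. $\square$

### 3.3 The critical constant

We now take $K=1/2$, so that $2\tau=\sqrt3$. Two families of contact sets appear.

- For $0\le j\le d-2$, let $\mathcal C_j\subset\mathbb S^{j+1}$ consist of a point $q$ and all the points at angle $2\pi/3$ from $q$. Thus $\mathcal C_0$ is an equilateral triple.
- The *Veronese planes* are the standard embeddings $\mathbb RP^2\subset\mathbb S^4$, $\mathbb CP^2\subset\mathbb S^7$, $\mathbb HP^2\subset\mathbb S^{13}$ and $\mathbb OP^2\subset\mathbb S^{25}$. They are described in Section 4.1.

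**Corollary 3.** *Let $S$ be $\frac12$-regular, and let $x\in\mathcal M$ be such that $\Gamma(x)$ is neither contractible nor a homotopy sphere. Then $\Gamma(x)$ contains three vectors at mutual angles $2\pi/3$. If moreover its components are closed manifolds, as happens when $\partial S$ is real-analytic, then $\Gamma(x)$ is a copy of some $\mathcal C_j$ or of a Veronese plane in a great subsphere.*

We use two published results.

- A topological manifold of positive reach is a $C^{1,1}$ submanifold [14, Proposition 1.4].
- A smooth closed connected submanifold of the closed unit ball, with normal curvatures at most $2/\sqrt3$ and not homeomorphic to a sphere, is similar to a Veronese plane. A Veronese plane of normal curvature $\kappa$ has circumradius $2/(\sqrt3\kappa)$ [16, Sections 3 and 4].

The following lemma supplies the missing smoothness. Its circles are those of the rigidity argument in [16], credited there to Mendes, obtained here without geodesics.

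**Lemma 5.** *Let $A$ be a closed connected $C^{1,1}$ submanifold of positive dimension, with reach at least $\tau$ and diameter at most $2\tau$. Then any two points of $A$ less than $2\tau$ apart lie on a circle of radius $\tau$ contained in $A$, and $A$ is smooth.*

*Proof.* Fix $p\in A$ and put $\rho=|\cdot-p|$. By (5), the gradient of $\rho$ on $A\setminus\{p\}$ satisfies
$$|\nabla\rho|\ge\sqrt{1-\rho^2/4\tau^2}.$$
So the gradient line through a point $q$ with $0<\rho(q)<2\tau$ runs from $p$ to a point $p'$ with $\rho(p')=2\tau$. Its length is at most
$$\int_0^{2\tau}(1-\rho^2/4\tau^2)^{-1/2}\,d\rho=\pi\tau .$$
The segment $[p,p']$ realises the diameter, so it is normal to $A$ at both ends. By (5), the open ball with diameter $[p,p']$ misses $A$. A path of length at most $\pi\tau$ that joins $p$ to $p'$ outside this ball is a half circle.

Consequently the gradient inequality is an equality, for all $p$ and $q$. Every arc in $A$ of a circle of radius $\tau$, shorter than a half circle, is therefore a gradient line of the distance to its initial point. So it extends to a half circle in $A$. Moving the initial point along the arc shows that the whole circle lies in $A$.

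The reflection in the affine normal space at $p$ preserves each such circle through $p$, and fixes each point of $A$ at distance $2\tau$ from $p$. Hence it preserves $A$. Two nearby points of $A$ are exchanged by the reflection at the midpoint of their arc. So the compact Lie group of isometries preserving $A$ acts transitively on $A$, and $A$ is smooth. $\square$

*Proof of Corollary 3.* The first assertion follows from Proposition 1 and (6). Assume now that the components of $\Gamma=\Gamma(x)$ are closed manifolds.

*Connected case.* Suppose that $|p-q|>\sqrt3$ for two points of $\Gamma$. By (6) and (P1), $\Gamma$ is the union of two contractible open subsets, so all cup products of classes of positive degree vanish. Poincaré duality shows that $\Gamma$ is a mod 2 homology sphere, hence orientable, and then a homology sphere over every field. The last paragraph of the proof of Proposition 1 makes it a homotopy sphere, which is excluded.

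So $\Gamma$ has diameter at most $2\tau$, and it is smooth by Lemma 5. Its normal curvatures are at most $1/\tau=2/\sqrt3$. By [16] it is similar to a Veronese plane and has circumradius at least $1$. As it lies on the unit sphere, its circumradius is $1$ and its centre is the origin.

*Disconnected case.* By (P2) and (6), any three points in distinct components sum to zero. So if there are at least three components, $\Gamma$ is a copy of $\mathcal C_0$.

Otherwise there are two components. One of them, $A$, has positive dimension and so is not contractible. By (P1), each $p\in A$ has a partner $p'\in A$ with $|p-p'|\ge\sqrt3$. By (6), every $q$ in the other component satisfies $p+p'+q=0$. That component is thus a single point $q$, and $A$ lies on the sphere of radius $\tau$ formed by the unit vectors at angle $2\pi/3$ from $q$.

By Lemma 5, $A$ contains the great circle of this sphere through any two of its points that are not antipodal. Hence $A$ is a great subsphere, and $\Gamma$ is a copy of some $\mathcal C_j$. $\square$

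We do not classify the critical contact sets whose components are not manifolds.

## 4 Examples

### 4.1 The critical contact sets all occur

Let $\Gamma_0\subset\mathbb S^{d-1}$ be $\mathcal C_{d-2}$, or a Veronese plane with $d=5,8,14$ or $26$. Let $h$ be its support function. In each case:

$(*)$ We have $h(v)\ge|v|/2$. If the inequality is strict and $u$ is a maximiser for $v$, then $u$ remains a maximiser for $v-su$ when $s>0$ is small.

For $\mathcal C_{d-2}$, rotational symmetry reduces $(*)$ to the equilateral triple in the plane.

For the Veronese planes, identify $\mathbb R^d$ with the traceless Hermitian $3\times3$ matrices over $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$, with the trace inner product. Then
$$\Gamma_0=\{\sqrt{3/2}\,(e-I/3):\ e\text{ a primitive idempotent}\}.$$
By the spectral theorem [10], $h(v)=\sqrt{3/2}\,\lambda_1(v)$, where $\lambda_1\ge\lambda_2\ge\lambda_3$ are the eigenvalues. Since their sum is zero, $\lambda_1\ge|v|/\sqrt6$, with equality exactly when $\lambda_1=\lambda_2$. This gives $(*)$.

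Put $P=\{h\le1\}$, and let $S$ be the closed $r_0$-neighbourhood of this convex body. Balls of radius $r_0$ roll inside and outside $S$, and $\delta=r_0+1-h$ on $P$. Maximal balls have their centres in $P$, and by $(*)$ these centres satisfy $h(v)=|v|/2$. Therefore
$$r(v)=r_0+1-|v|/2\qquad\text{on }\mathcal M .$$
So $S$ is $\frac12$-regular, and $\Gamma(0)=\Gamma_0$. In the Veronese cases, $P$ is a rescaled copy of the set of $3\times3$ density matrices.

### 4.2 Branching and corners without ends

Let $G$ be a planar graph with smooth edges that are straight near the vertices. Fix $0<\alpha\le\pi/6$ and a small $\varepsilon>0$. Put
$$s_0=2\varepsilon\tan\alpha,\qquad \psi(s)=\sqrt{4\varepsilon^2+\max(s_0-s,0)^2}-\varepsilon .$$
The function $\psi$ is $\sin\alpha$-Lipschitz. Let $S$ be the union of the closed discs centred at the points $y\in G$, with radius $\psi$ of the distance from $y$ to the nearest vertex.

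Near a vertex, the envelope of these discs on either side of an edge is an arc of a circle of radius $\varepsilon$. The centre of that circle is at distance $2\varepsilon$ from the edge, opposite the point at distance $s_0$ from the vertex. Two edges meeting at angle $\pi-2\alpha$ produce the same circle in the sector between them. In a reflex sector, the two arcs are joined tangentially by an arc of the disc at the vertex.

In the two cases below, it follows that balls of radius $\varepsilon$ roll inside and outside $S$, that $\mathcal M=G$, and that $S$ is $\sin\alpha$-regular. Every contact direction has another one at angle at least $\pi-2\alpha\ge2\pi/3$, so there is no end.

**Branching at $K=1/2$.** Take $\alpha=\pi/6$. Let $G$ consist of three edges joining two vertices, meeting at angles $2\pi/3$, and symmetric about the line of the middle edge. Rotating $S$ about this line gives a $\frac12$-regular set without ends in $\mathbb R^d$, for every $d\ge2$. Its axis is a topological $(d-1)$-sphere with a chord attached, which is not a manifold. So the bound $K<1/2$ in Theorem 1 and Corollary 1 is optimal in every dimension.

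**Corners at any $K>0$.** Let $G$ be a simple closed curve with a single corner, of angle $\pi-2\alpha$, where $\alpha$ is arbitrarily small. The axis has no end and is not $C^1$. So "Lipschitz" cannot be replaced by "$C^1$" in Theorem 1 for any $K>0$.
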